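# Gaussian Neurons Are Optimal for Polynomial-Time Training of Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well two-layer ReLU networks with weight decay and unrestricted width can be trained in polynomial time. We first relax the training problem by keeping only the means and covariances of the hidden neurons. We then draw neurons from Gaussian distributions built from these moments. For every convex loss of at most quadratic growth, every fixed number of outputs, every weight decay, and every fixed range for the singular values of the data, we prove that improving the worst-case guarantee of this algorithm by any constant is NP-hard. We also evaluate the optimal guarantee in several cases. For minimum norm interpolation with condition number $\kappa$, the best approximation ratio is $1+(1-2/\pi+o(1))(\kappa-1)^3$ near whitened data and $\kappa/\sqrt8+O(1)$ for large $\kappa$. For arbitrary data, the best additive error in the search for a violating neuron is exactly one quarter of the operator norm.

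## 1. Introduction

Two-layer ReLU networks with weight decay become convex models once their width is unrestricted. Ergen and Pilanci (2021) described the underlying geometry through the *rectified ellipsoid* of the data. They solved the training problem in two opposite situations, rank-one data and whitened data. For other data they proposed a convex relaxation and a cutting-plane method, which are exact under a spike-free condition. However, convexity does not make the general problem tractable, since its dual constraint is NP-hard to check. This leaves open which relaxation should be used on general data, and how close any efficient method can come to the optimum.

In this paper, we answer both questions in the worst case. We give one semidefinite relaxation and one rounding method, and show that every dataset on which they lose a given amount can be turned into a proof that avoiding this loss is NP-hard. The proof preserves the loss function, the label distribution, the weight decay and the spectral bounds. Hence the same algorithm is optimal for all of these training problems.

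### 1.1 Related work

Bach (2017) analyzed the Frank–Wolfe method for infinitely wide networks and studied relaxations of its neuron search. Pilanci and Ergen (2020) gave an exact convex program, which has polynomial size for data of fixed rank. Kim and Pilanci (2024) obtained an $O(\sqrt{\log n})$ approximation for Gaussian data with $n$ proportional to $d$. Prakhya et al. (2024) proposed a different semidefinite relaxation and measured its quality empirically. Hardness results such as those of Goel et al. (2021) concern a prescribed number of neurons.

The closest work is that of Wang and Pilanci (2023). They proved NP-hardness within a factor $\sqrt{84/83}\approx1.006$. Using semidefinite programming and Gaussian rounding, they also obtained the factor $\sqrt{\pi/2}$ for negatively correlated classes, and a data-dependent factor in general. These bounds do not match.

Several of our ideas come from approximation algorithms. Raghavendra (2008) converted semidefinite gaps into Unique Games hardness for all constraint satisfaction problems, and our main theorem has the same form. We obtain NP-hardness directly, using the subspace encoding of Smooth Label Cover of Guruswami et al. (2016) and Briët et al. (2017). The use of several copies of a labeling follows Khot (2001), and the two-moment bound in our relaxation is due to Scarf (1958). Our contribution is a relaxation, a rounding and a reduction that match exactly for the training objective. Gaussian weights with learned covariances were proposed as a model of trained networks by Guth et al. (2024).

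### 1.2 Our contributions

- We introduce a training algorithm whose worst-case guarantee is optimal among polynomial-time algorithms, for general convex losses and vector outputs (Theorem 2) and for minimum norm interpolation (Theorem 3).
- We express the optimal ratio at each condition number by a variational formula, and find its sharp asymptotics at both ends (Theorem 4).
- We give an approximation scheme for whitened plus low-rank data. For interpolation, any fixed spread of the remaining singular values rules out such a scheme (Corollary 1).
- We find the optimal additive error for the dual constraint on arbitrary data (Theorem 5).

### 1.3 Overview of our results

The question behind our results is the following: *can an efficient algorithm exploit more about the hidden neurons than their first two moments?*

Consider two identical samples with labels $+1$ and $-1$. No network separates them. A relaxation that knows only the mean $0$ and variance $1$ of a preactivation $z$ does separate them. It treats $z$ as a fair sign on the first sample, so that $\mathbb Ez_+=1/2$, and as a rare spike on the second, so that $\mathbb Ez_+\approx0$. A Gaussian $z$ gives the same value on both.

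Our reduction replaces each sample by a large group. Within a group, a preactivation is a weighted sum of independent variables with the law that the relaxation assumed. If a given Boolean formula is satisfiable, a neuron can select a single term, and real networks attain the relaxed value. Otherwise the weights must be spread out, and the central limit theorem makes every useful neuron look Gaussian. This works for every dataset and every relaxed solution.

**Notation:** We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian variable. For arrays with one row per sample, $\langle f,f'\rangle=\frac1n\sum_if_i^Tf_i'$ and $\|f\|^2=\langle f,f\rangle$. The *singular values* of a data matrix $A\in\mathbb R^{n\times d}$ are the square roots of the $n$ eigenvalues of $AA^T/n$, including zeros.

### 1.4 Organization of the Paper

Section 2 defines the relaxation and the Gaussian neurons. Section 3 presents the algorithm and its optimality, and Section 4 evaluates the optimal guarantees. Section 5 concludes. All proofs are in the appendix.

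## 2. Preliminaries

We consider networks $f=\sum_j(Au_j)_+w_j^T\in\mathbb R^{n\times o}$ of any finite width, without biases. Let $L(f)=\frac1n\sum_i\ell(f_i,y_i)$. We assume that $\ell$ is computable in polynomial time, convex in its first argument, and satisfies $0\le\ell(z,y)\le C(1+|z|^2)$. This covers the hinge, logistic and cross-entropy losses, and the squared loss with bounded labels.

The rectified ellipsoid is $\mathcal Q_A=\{(Au)_+:|u|\le1\}$. The *cost* of a network is $\sum_j|u_j||w_j|$. The least cost $P_A(f)$ of the output $f$ is the gauge of $\operatorname{conv}\{qw^T:q\in\mathcal Q_A,\ |w|\le1\}$. By the usual rescaling of neurons (Ergen and Pilanci, 2021), the training problem with weight decay $\beta>0$ is

$$P^*=\inf\ L(f)+\frac\beta2\sum_j\big(|u_j|^2+|w_j|^2\big)=\min_f\ L(f)+\beta P_A(f).\tag{1}$$

### 2.1 Spectral classes

For rational $0\le a\le b\le1$ and an integer $r\ge0$, let $\mathcal D=\mathcal D(a,b,r)$ consist of the matrices whose singular values lie in $[a,1]$, with at most $r$ of them above $b$. Up to scaling, $\mathcal D(0,1,0)$ contains all data, $\mathcal D(0,0,r)$ all data of rank at most $r$, and $\mathcal D(1,1,0)$ all whitened data.

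The parameters $\ell,o,\beta,a,b,r$ and the accuracy are fixed, while $n$ and $d$ grow. Convex programs, matrix roots and Gaussian samples are computed to polynomially many bits. The slack in each statement absorbs the resulting errors.

The set $\mathcal Q_A$ depends only on $AA^T$, and a neuron is recovered from its preactivation by applying $A^\dagger$. Write $AA^T=BB^T+a^2nI$, where $B$ has orthogonal columns of nonincreasing norm. We may then assume that $A$ is in the *split form*

$$u=(x,\xi),\qquad Au=Bx+a\xi,\qquad|u|^2=|x|^2+\|\xi\|^2 .$$

We call the first $r$ coordinates of $x$ *leading*. The whitened part $\xi$ can be optimized one sample at a time, so we define

$$\varphi(v,h)=\max_{\xi\in\mathbb R}\ 2v(h+a\xi)_+-\xi^2,\qquad F_v(x)=\frac1n\sum_i\varphi\big(v_i,(Bx)_i\big)-|x|^2 .$$

**Lemma 1.**

1. *The function $\varphi(v,\cdot)$ is $2|v|$-Lipschitz, and $\varphi(v,0)=a^2v_+^2$. It equals $2v(h+a^2v/2)_+$ for $v\ge0$ and is concave for $v<0$.*
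2. *We have $\max_xF_v(x)=(\max_{q\in\mathcal Q_A}\langle v,q\rangle)^2$. If $F_v(x)>0$, then adding the maximizing $\xi$ and normalizing gives a unit neuron with $\langle v,(Au)_+\rangle\ge\sqrt{F_v(x)}$.*
3. *Let $\|v\|\le1$, and let $h$ be random with $\mathbb E\|h\|^2\le(1-a^2)\varrho^2$. Then $\frac1n\sum_i\mathbb E\varphi(v_i,h_i)-\varrho^2$ is at most $1$, and at most $0$ if $\varrho\ge2$.*

### 2.2 A moment relaxation of the rectified ellipsoid

A *population* is a triple $(\bar u,\Sigma,q)$ such that $\Sigma\succeq0$ vanishes on the leading coordinates, $|\bar u|^2+\operatorname{tr}\Sigma\le1$, and

$$(\mu_i)_+\le q_i\le\tfrac12\Big(\mu_i+\sqrt{\mu_i^2+\tau_i^2}\Big),\qquad\mu=A\bar u,\quad\tau_i^2=(A\Sigma A^T)_{ii}.\tag{2}$$

If a random neuron has mean $\bar u$ and covariance $\Sigma$, then $q=\mathbb E(Au)_+$ satisfies (2), by the Jensen and Cauchy–Schwarz inequalities. We denote the $x$-parts of $\bar u$ and $\Sigma$ by $\bar x$ and $Z$, and put

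$$m=B\bar x,\qquad\sigma_i=\sqrt{(BZB^T)_{ii}},\qquad c_1=|\bar x|^2,\qquad c_2=\operatorname{tr}Z .$$

Since $Z$ vanishes on the leading coordinates,

$$\|\sigma\|^2\le(b^2-a^2)\,c_2.\tag{3}$$

A population need not come from any random neuron. However, it can be realized separately on each sample.

**Lemma 2.** *Fix a population and $\delta>0$. There are two-valued variables $\omega_i$ with rational probabilities, mean $0$ and variance $1$, and affine functions $\xi_i$ of $\omega_i$, such that*

$$\big|\mathbb E(m_i+\sigma_i\omega_i+a\xi_i)_+-q_i\big|\le\delta\quad\forall i,\qquad c_1+c_2+\frac1n\sum_i\mathbb E\xi_i^2\le1 .$$

A *relaxed network* $\mathcal N$ consists of populations $(\bar u_j,\Sigma_j,q_j)$ for $j\in[k]$, with masses $T_j\ge0$ and output weights $|w_j|\le1$. Its output is $f_{\mathcal N}=\sum_jT_jq_jw_j^T$, and its cost is $T(\mathcal N)=\sum_jT_j$.

### 2.3 Gaussian neurons

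The *Gaussian family* of $\mathcal N$ consists of the random vectors

$$x=\sum_{j=1}^k\big(s_j\bar x_j+t_jZ_j^{1/2}\mathbf g_j\big),\qquad s,t\in\mathbb R^k,\tag{4}$$

where the $\mathbf g_j$ are independent standard Gaussian vectors. Let $\mathcal G_{\mathcal N}$ be the closed convex hull of the vectors $\mathbb E(Bx+a\xi)_+$, where $x$ has the form (4), $\xi$ is any jointly distributed random vector, and $\mathbb E|x|^2+\mathbb E\|\xi\|^2\le1$. Let $P_{\mathcal N}$ be the gauge of

$$\mathcal C_{\mathcal N}=\operatorname{conv}\{qw^T:q\in\mathcal G_{\mathcal N},\ |w|\le1\}.$$

**Lemma 3.** *Let $G(v)$ be the supremum of $\mathbb EF_v(x)$ over the family (4). Then $\sqrt G$ is the support function of $\mathcal G_{\mathcal N}$, and $\mathcal G_{\mathcal N}\subseteq\operatorname{conv}\mathcal Q_A$. If $o=1$ and $a>0$, two neurons with $x=0$ give*

$$P_A(f)\le P_{\mathcal N}(f)\le\sqrt2\,\|f\|/a.\tag{5}$$

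To compare a population with its Gaussian family, define

$$\Phi(v,m,\sigma)=\begin{cases}v\big(e+\sqrt{e^2+\sigma^2}\big)\ \text{ with }e=m+a^2v/2,&v\ge0,\\ \varphi(v,m),&v<0.\end{cases}$$

**Lemma 4.** *If a population of $\mathcal N$ has $\vartheta=\langle v,q\rangle>0$, then*

$$\vartheta^2\le\frac1n\sum_i\Phi(v_i,\vartheta m_i,\vartheta\sigma_i)-\vartheta^2(c_1+c_2).$$

*If $a=b$, then $P_{\mathcal N}(f_{\mathcal N})\le T(\mathcal N)$.*

## 3. Main Results

### 3.1 A training algorithm

We first show that sampling loses almost nothing relative to $\mathcal C_{\mathcal N}$.

**Proposition 1.** *Fix $k$, $T_0$, $\delta>0$ and a failure probability. Given a relaxed network with at most $k$ populations, the following can be done in randomized polynomial time.*

1. *Given $Y\in\mathbb R^{n\times o}$, find $u,w$ of norm at most $1$ with $\langle Y,(Au)_+w^T\rangle\ge\max_{f\in\mathcal C_{\mathcal N}}\langle Y,f\rangle-\delta\|Y\|$.*
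2. *Given $T\le T_0$, find a network with $O(1)$ neurons, cost at most $T$, and loss at most $\min_{f\in T\mathcal C_{\mathcal N}}L(f)+\delta$. This also holds for $L(f)=\|f-y\|^2$ with $\|y\|=1$.*

**Algorithm 1** (accuracy $\delta$, with $1/\delta$ an integer)

1. Put $A$ in split form.
2. Minimize $L(f_{\mathcal N})+\beta T(\mathcal N)$ over relaxed networks with one population for each pair of $\delta$-grid points in the unit balls of $\mathbb R^o$ and $\mathbb R^r$. The pair fixes $w_j$ and the leading coordinates of $\bar u_j$.
3. Apply Proposition 1(2) for each multiple $T$ of $\delta$ in $[0,L(0)/\beta+\delta]$, and return the best network.

Step 2 is a convex program. For a population of mass $T$, use the variables $\hat u=T\bar u$, $W=T(\Sigma+\bar u\bar u^T)$ and $\hat q=Tq$. The constraints become

$$\begin{bmatrix}T&\hat u^T\\\hat u&W\end{bmatrix}\succeq0,\qquad\operatorname{tr}W\le T,\qquad\hat q\ge(A\hat u)_+,\qquad(2\hat q-A\hat u)_i^2\le T\,(AWA^T)_{ii},$$

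together with linear equations for the leading coordinates.

### 3.2 From relaxation gaps to hard datasets

Suppose that the rows of a matrix $A'$ are divided into $n$ groups of equal size. We write $f^\uparrow$ for the array that equals $f_i$ throughout group $i$, and $f'^\downarrow$ for the array of group averages of $f'$.

**Theorem 1.** *Let $a<b$ and $\delta>0$, and let $\mathcal N$ be a relaxed network on $A\in\mathcal D$. There is a deterministic polynomial-time map from Boolean formulas to rational matrices $A'\in\mathcal D$, with rows in $n$ equal groups, such that:*

1. *If the formula is satisfiable, then each $q_j^\uparrow$ is within distance $\delta$ of $\operatorname{conv}\mathcal Q_{A'}$.*
2. *Otherwise, $q'^\downarrow$ is within distance $\delta$ of $\mathcal G_{\mathcal N}$ for every $q'\in\mathcal Q_{A'}$.*

Thus it is NP-hard to tell whether real neurons on $A'$ are as strong as the relaxation on $A$, or as weak as Gaussian neurons on $A$.

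### 3.3 Optimality for general loss functions

For a relaxed network on a labeled dataset, put

$$\operatorname{val}(\mathcal N)=L(f_{\mathcal N})+\beta T(\mathcal N),\qquad\operatorname{gauss}(\mathcal N)=\min_f\ L(f)+\beta P_{\mathcal N}(f).$$

Taking the supremum over all labeled datasets with $A\in\mathcal D$, define

$$\Gamma(p)=\lim_{\delta\downarrow0}\ \sup\{\operatorname{gauss}(\mathcal N):\operatorname{val}(\mathcal N)\le p+\delta\}.$$

This curve is defined without reference to computation. Our main theorem identifies it with the limit of efficient training.

**Theorem 2.** *Fix $\ell,o,\beta$ and $\mathcal D$. For every $p\ge0$ and $\varepsilon>0$:*

1. *On every input with $A\in\mathcal D$ and $P^*\le p$, Algorithm 1 with a sufficiently small fixed $\delta$ runs in polynomial time. With probability at least $0.99$, it returns a network with objective at most $\Gamma(p)+\varepsilon$.*
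2. *If $p+\varepsilon<\Gamma(p)-\varepsilon$, then it is NP-hard to distinguish inputs in $\mathcal D$ with $P^*\le p+\varepsilon$ from those with $P^*\ge\Gamma(p)-\varepsilon$.*

Therefore, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method improves this guarantee by a constant. This includes stronger relaxations and gradient methods at any polynomial width.

### 3.4 Minimum norm interpolation

Let $o=1$ and $a>0$. Define $\rho(\mathcal D)=\sup P_{\mathcal N}(f_{\mathcal N})/T(\mathcal N)$, over all relaxed networks of positive cost on matrices in $\mathcal D$.

**Theorem 3.** *For every $\varepsilon>0$, a randomized polynomial-time algorithm takes $A\in\mathcal D$ and $y\in\mathbb R^n$ and finds an interpolating network of cost at most $(\rho(\mathcal D)+\varepsilon)P_A(y)$. If $\rho(\mathcal D)-\varepsilon>1$, then approximating $P_A(y)$ within the factor $\rho(\mathcal D)-\varepsilon$ is NP-hard.*

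## 4. Explicit Thresholds

### 4.1 Data with a given condition number

For $r=0$, the class consists, up to scaling, of the full row rank matrices with condition number at most $\kappa=b/a$. We write $\rho(\kappa)$ for its threshold and put $\lambda=\kappa^2-1$.

A *profile* consists of vectors $v\ne0$, $m$ and $\sigma\ge0$ of a common length, and numbers $c_1,c_2\ge0$ with $|m|^2\le\lambda c_1$ and $|\sigma|^2\le\lambda c_2$. Taking $a=1$ in $\varphi$ and $\Phi$, let

$$U=\sum_i\Phi(v_i,m_i,\sigma_i)-c_1-c_2,$$

$$E_\pm(s,t)=\sum_i\mathbb E\varphi(\pm v_i,sm_i+t\sigma_ig)-s^2c_1-t^2c_2,\qquad E^*=\sup_{\pm,s,t}E_\pm(s,t).$$

**Theorem 4.** *We have $\rho(\kappa)^2=\sup U/E^*$, over all profiles. Moreover,*

$$\frac{\kappa^2+3}8\le\rho(\kappa)^2\le1+\frac{(\sqrt{\kappa^2-1}+\sqrt\pi)^2}8,\tag{6}$$

*so that $\rho(\kappa)=\kappa/\sqrt8+O(1)$. As $\kappa\downarrow1$,*

$$\rho(\kappa)=1+\Big(1-\frac2\pi+o(1)\Big)(\kappa-1)^3.\tag{7}$$

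*In particular, $\rho(\kappa)>1$ for every $\kappa>1$.*

We compare this with the spike-free program of Ergen and Pilanci (2021). It minimizes $|u_1|+|u_2|$ subject to $A(u_1-u_2)=y$, $Au_1\ge0$ and $Au_2\ge0$.

**Proposition 2.** *At condition number $\kappa$, the worst-case ratio of the spike-free program is exactly $(\kappa+\kappa^{-1})/2$.*

The spike-free program thus has quadratic error near whitened data, where the optimal error is cubic. For large $\kappa$, it loses a factor $\sqrt2$ relative to the optimal algorithm.

### 4.2 Whitened plus low-rank data

When $a=b$, the matrix $AA^T$ is a multiple of the identity plus a positive semidefinite matrix of rank at most $r$. This combines the rank-one and whitened cases.

**Corollary 1.** *If $a=b$, then (1) can be solved within any fixed additive error in randomized polynomial time. For $a>0$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, minimum norm interpolation on $\mathcal D(a,b,r)$ has a randomized polynomial-time approximation scheme if and only if $a=b$.*

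### 4.3 The dual constraint on arbitrary data

Each step of a cutting-plane method asks for a neuron attaining $h_A(v)=\max_{|u|\le1}|\langle v,(Au)_+\rangle|$.

**Theorem 5.** *Let $b>0$ and $0<\varepsilon<b/8$. Given $A\in\mathcal D(0,b,r)$ and $\|v\|=1$, a randomized polynomial-time algorithm finds $|u|\le1$ with*

$$|\langle v,(Au)_+\rangle|\ge h_A(v)-b/4-\varepsilon .$$

*It is NP-hard to distinguish $h_A(v)\ge b/4-\varepsilon$ from $h_A(v)\le\varepsilon$, even for $v\in\{\pm1\}^n$.*

**Corollary 2.** *Consider the hinge loss on $\mathcal D(0,1,0)$, with $\beta<1/4$ and small $\varepsilon>0$. It is NP-hard to distinguish $P^*\le4\beta+\varepsilon$ from $P^*\ge1-\varepsilon$.*

The zero network has objective $1$. Hence it can be hard to improve on the zero network even when the optimum is close to $0$.

## 5. Concluding Remarks

We showed that learning the means and covariances of hidden neurons, followed by Gaussian sampling, gives the best worst-case guarantee available in polynomial time. The guarantee is exact for whitened plus low-rank data, and Theorem 4 describes how it deteriorates with the condition number.

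The optimality is over a spectral class, so other methods may do better on a particular dataset. The constants in the running time grow rapidly with the accuracy, and we have no closed form for $\Gamma$ in general. Unpenalized biases, a growing number of outputs, and deeper networks remain open.

## Appendix: Proofs of the main results

### A.1 Proofs for the results in Section 2

**Proof of Lemma 1.** (1) The function $\varphi(v,\cdot)$ is a maximum of $2|v|$-Lipschitz functions. For $v\ge0$, maximizing the two branches of the ReLU separately gives $\max\{0,2vh+a^2v^2\}$. For $v<0$, the maximand is nonpositive and jointly concave in $(h,\xi)$, and it vanishes at $(0,0)$.

(2) By definition, $F_v(x)$ is the maximum over $\xi$ of $2\langle v,(Au)_+\rangle-|u|^2$. Along the ray through a unit neuron $u$, this expression has maximum $\langle v,(Au)_+\rangle_+^2$. Both claims follow.

(3) By (1) and Cauchy–Schwarz, the quantity is at most

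$$a^2+2\sqrt{1-a^2}\,\varrho-\varrho^2=1-\big(\varrho-\sqrt{1-a^2}\big)^2.\qquad∎$$

**Proof of Lemma 2.** Let $\omega$ equal $\sqrt{(1-p)/p}$ with probability $p$, and $-\sqrt{p/(1-p)}$ otherwise. Then $\mathbb E(\mu_i+\tau_i\omega)_+$ is continuous in $p\in(0,1)$. It tends to $(\mu_i)_+$ as $p\to0$, because $\mathbb E|\omega|\to0$. If $\tau_i>0$, it equals the upper bound in (2) at the $p$ for which $\mu_i+\tau_i\omega=\pm\sqrt{\mu_i^2+\tau_i^2}$. Hence some rational $p$ brings it within $\delta$ of $q_i$, and this defines $\omega_i$. If $\tau_i=0$, any $p$ works.

Let $(x,\xi^\circ)$ be a random neuron with mean $\bar u$ and covariance $\Sigma$. The triangle inequality for standard deviations gives $|\tau_i-\sigma_i|\le a\operatorname{sd}(\xi_i^\circ)$. Choose $\chi_i$ with $a\chi_i=\tau_i-\sigma_i$ and $|\chi_i|\le\operatorname{sd}(\xi^\circ_i)$, and set $\xi_i=\mathbb E\xi_i^\circ+\chi_i\omega_i$. Then $m_i+\sigma_i\omega_i+a\xi_i=\mu_i+\tau_i\omega_i$ and $\mathbb E\xi_i^2\le\mathbb E(\xi_i^\circ)^2$. ∎

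**Proof of Lemma 3.** Choosing $\xi$ pointwise shows that $G(v)$ is the supremum of

$$2\langle v,\mathbb E(Bx+a\xi)_+\rangle-\mathbb E|x|^2-\mathbb E\|\xi\|^2$$

over $x$ in (4) and all $\xi$. These pairs form a cone. Optimizing the scale shows that $G$ is the squared support function of $\mathcal G_{\mathcal N}$. The inclusion follows from $G(v)\le\max_xF_v(x)$ and Lemma 1.

For (5), the neurons $(0,f_+/a)$ and $(0,(-f)_+/a)$ with output weights $1$ and $-1$ produce $f$. Their cost is $(\|f_+\|+\|(-f)_+\|)/a\le\sqrt2\|f\|/a$. This is the two-neuron formula of Ergen and Pilanci (2021). ∎

**Proof of Lemma 4.** Take $\omega_i,\xi_i$ from Lemma 2 and put $h_i=m_i+\sigma_i\omega_i$. Up to an error that vanishes with $\delta$,

$$\vartheta^2=2\vartheta\langle v,q\rangle-\vartheta^2\le\frac1n\sum_i\mathbb E\big[2v_i(\vartheta h_i+a\vartheta\xi_i)_+-\vartheta^2\xi_i^2\big]-\vartheta^2(c_1+c_2).$$

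The $i$th expectation is at most $\mathbb E\varphi(v_i,\vartheta h_i)$. This is at most $\Phi(v_i,\vartheta m_i,\vartheta\sigma_i)$, by Cauchy–Schwarz if $v_i\ge0$ and by Jensen's inequality if $v_i<0$.

If $a=b$, then $\sigma=0$ by (3), and so $\vartheta^2\le F_v(\vartheta\bar x)\le G(v)$. By Lemma 3, every $q_j$ belongs to $\mathcal G_{\mathcal N}$. ∎

### A.2 Proofs for the results in Section 3

**Proof of Proposition 1.** (1) Normalize $\|Y\|=1$. The target value is $\max_{|w|\le1}\sqrt{G(Yw)}$, and the maximand is $1$-Lipschitz in $w$. It is therefore enough to treat $v=Yw$ for each $w$ in a net of constant size.

The family (4) is a linear space of dimension at most $2k$, with norm $(\mathbb E|x|^2)^{1/2}$. By Lemma 1(3), only its ball of radius $2$ matters. On this ball $\mathbb EF_v$ is $6$-Lipschitz. A $\delta'$-net of constant size thus contains a random vector with $\mathbb EF_v\ge G(v)-6\delta'$.

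Apply Markov's inequality to $1-F_v\ge0$. One sample of this vector satisfies $F_v\ge G(v)-7\delta'$ with probability at least $\delta'/(1+7\delta')$. We sample every net point a constant number of times and keep the best outcome. Lemma 1(2) converts it into a neuron with correlation at least $\sqrt{G(v)}-\sqrt{7\delta'}$, where we use $u=0$ if $F_v\le0$.

(2) We use the standard Frank–Wolfe argument (Jaggi, 2013). Convexity and the growth bound imply that subgradients of $\ell$ at $z$ have norm at most $4C(1+|z|)$. Hence the subgradients of $L$ on the ball $\|f\|\le T_0$ are bounded by a constant $K_0$ independent of $n$. The same is true of $\|f-y\|^2$.

Let $\tilde L(f)=\min_{f'}L(f')+\frac\Lambda2\|f-f'\|^2$. This convex function can be evaluated sample by sample and has a $\Lambda$-Lipschitz gradient. On the ball, $\|\nabla\tilde L\|\le K_0$ and $0\le L-\tilde L\le K_0^2/(2\Lambda)$.

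Start from $f_0=0$. Apply (1) with accuracy $\delta'$ to $-\nabla\tilde L(f_t)$, and set

$$f_{t+1}=(1-\gamma_t)f_t+\gamma_tT(Au)_+w^T,\qquad\gamma_t=\frac2{t+2}.$$

Every iterate has cost at most $T$. By smoothness and convexity, $\Delta_t=\tilde L(f_t)-\min_{T\mathcal C_{\mathcal N}}\tilde L$ satisfies

$$\Delta_{t+1}\le(1-\gamma_t)\Delta_t+\gamma_tTK_0\delta'+2\Lambda T^2\gamma_t^2 .$$

Induction gives $\Delta_t\le TK_0\delta'+8\Lambda T^2/(t+2)$ for $t\ge1$. Choose $\Lambda$ large, then $\delta'$ small and $t$ large. ∎

The proof of Theorem 1 uses two published results.

**Fact A** (Guruswami et al., 2016; see also Briët et al., 2017). *For all $\zeta,\gamma>0$ there are integers $R,R'$ and $D$, with $D$ depending only on $\zeta$, for which the following problem is NP-hard. The input is a regular graph $(V,E)$, with a map $\pi_{e\nu}:[R]\to[R']$ for every edge $e$ and endpoint $\nu$. It has three properties:*

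- *Every fiber of every $\pi_{e\nu}$ has at most $D$ elements.*
- *For each $\nu$ and $l\ne l'$, at most a $\gamma$ fraction of the edges at $\nu$ have $\pi_{e\nu}(l)=\pi_{e\nu}(l')$.*
- *Every set of $\eta|V|$ vertices spans at least $\eta^2|E|/2$ edges.*

*A labeling $l:V\to[R]$ satisfies $e=\nu\nu'$ if $\pi_{e\nu}(l(\nu))=\pi_{e\nu'}(l(\nu'))$. One must decide whether some labeling satisfies all edges, or every labeling satisfies at most a $\zeta$ fraction.*

**Fact B** (Chen et al., 2011). *Let $X_l$ be independent and centered, with total variance $s^2>0$. For every $1$-Lipschitz $\psi$,*

$$\Big|\mathbb E\psi\Big(\sum_lX_l\Big)-\mathbb E\psi(sg)\Big|\le C_0s^{-2}\sum_l\mathbb E|X_l|^3\le C_0\max_l\operatorname{ess\,sup}|X_l|,$$

*where $C_0$ is an absolute constant.*

The next lemma is the decoding argument of Briët et al. (2017), in the form that we need.

**Lemma 5.** *For every $\eta\in(0,1)$ there are $R$ and a polynomial-time map from formulas to subspaces $H\subseteq(\mathbb R^R)^V$ with the following properties. If the formula is satisfiable, then some $z\in H$ has every $z_\nu$ equal to a standard basis vector. Otherwise, for every $z\in H$, fewer than $\eta|V|$ vertices satisfy both $|z_\nu|_\infty\ge\eta$ and $|z_\nu|\le1/\eta$.*

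*Proof.* Use Fact A with $\zeta=\eta^{10}/100$ and $\gamma=\eta^{10}/(1024D^4)$. Define $H$ by requiring, for every edge $e=\nu\nu'$ and every element of $[R']$, that $z_\nu$ and $z_{\nu'}$ have equal sums over the corresponding fibers. A satisfying labeling gives the required vector.

Conversely, suppose that the set $V_0$ of vertices satisfying both inequalities has size at least $\eta|V|$. For $\nu\in V_0$, let $I_\nu$ and $I'_\nu$ be the sets of coordinates of $z_\nu$ with magnitude at least $\eta/2$ and $\eta/(4D)$, respectively. Their sizes are at most $4\eta^{-4}$ and $16D^2\eta^{-4}$.

Call an edge inside $V_0$ *good* if each of its two maps is injective on the respective set $I'$. By regularity and a union bound, good edges form at least a fraction $\eta^2/2-256\gamma D^4\eta^{-8}=\eta^2/4$ of all edges.

On a good edge $\nu\nu'$, the fiber containing the largest coordinate of $z_\nu$ has a sum of magnitude at least $3\eta/4$. The matching fiber at $\nu'$ has the same sum. It contains at most one element of $I'_{\nu'}$, and its other elements contribute at most $\eta/4$. It therefore meets $I_{\nu'}$.

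Label each $\nu\in V_0$ independently and uniformly from $I_\nu$. The expected fraction of satisfied edges is at least $(\eta^2/4)(\eta^4/4)^2>\zeta$. Hence the formula is satisfiable. ∎

**Proof of Theorem 1.** It suffices to obtain distances $O(\delta)$.

*Construction.* Apply Lemma 2 to each population $j$. We regard all the resulting variables $\omega_{ij}$ and $\xi_{ij}$ as functions of a uniform point of one finite set $[N]$. Let $M=\lceil\delta^{-2}\rceil$. Take $H$ from Lemma 5, with $\eta$ chosen last.

The new samples are the triples $(i,\nu,\theta)\in[n]\times V\times[N]^{k\times M\times R}$, grouped by $i$. Their number is $n'=O(|V|)$.

Let $S$ be the span of the vectors $\bar x_j$. A new weight vector is $x'=(x,(z^{j\alpha}))$, where $x\in S$, and $z^{j\alpha}\in H$ for each $\alpha\in[M]$ and each $j$ with $Z_j\ne0$. We use orthonormal coordinates for the Euclidean norm

$$|x'|^2=\frac1{|V|}\sum_\nu\varrho_\nu^2,\qquad\varrho_\nu^2=|x|^2+\sum_{j,\alpha}\operatorname{tr}Z_j\,|z^{j\alpha}_\nu|^2 .$$

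Define $A'(x',\xi')=B'x'+a\xi'$, where

$$(B'x')_{i,\nu,\theta}=(Bx)_i+\sum_{j,\alpha,l}\sigma_{ij}\,z_\nu^{j\alpha}(l)\,\omega_{ij}(\theta_{j\alpha l}).\tag{8}$$

*Singular values.* For fixed $i$ and $\nu$, the variables $\omega_{ij}(\theta_{j\alpha l})$ are independent and centered, with variance $1$. Averaging over $i$ and $\theta$ gives, for each $\nu$,

$$\mathbb E_{i,\theta}(B'x')_{i,\nu,\theta}^2=\|Bx\|^2+\sum_{j,\alpha}\|\sigma_j\|^2|z_\nu^{j\alpha}|^2.\tag{9}$$

Thus the nonzero singular values of $B'$ are among those of $B$ restricted to $S$ and the numbers $\|\sigma_j\|/\sqrt{\operatorname{tr}Z_j}$. Restriction does not increase singular values, and the latter numbers are at most $\sqrt{b^2-a^2}$ by (3). Hence $A'\in\mathcal D$.

*Satisfiable case.* Let $z\in H$ have $z_\nu$ equal to the basis vector with index $l(\nu)$. For each $j$ and $\alpha$, define a neuron by

$$x=\bar x_j,\qquad z^{j\alpha}=z\ \text{ if }Z_j\neq0,\qquad\xi'_{i,\nu,\theta}=\xi_{ij}(\theta_{j\alpha l(\nu)}),$$

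with all other blocks zero. By Lemma 2 its norm is at most $1$, so its output has norm at most $1$.

Fix $j$, $i$ and $\nu$. As functions of $\theta$, the outputs of the $M$ neurons are independent and identically distributed, with mean within $\delta$ of $q_{ij}$. The average of these neurons is therefore within $\delta+M^{-1/2}\le2\delta$ of $q_j^\uparrow$.

*Unsatisfiable case.* Fix $v\in\mathbb R^n$ with $\|v\|=1$, and any $x'$. The function $F'$ of the new data satisfies $F'_{v^\uparrow}(x')=\frac1{|V|}\sum_\nu Y_\nu$, where

$$Y_\nu=\frac1n\sum_i\mathbb E_\theta\,\varphi\big(v_i,(B'x')_{i,\nu,\theta}\big)-\varrho_\nu^2 .$$

The right side of (9) is at most $(1-a^2)\varrho_\nu^2$. By Lemma 1(3), $Y_\nu\le1$ always, and $Y_\nu\le0$ if $\varrho_\nu\ge2$. We divide the vertices into three kinds.

- Some block has $|z_\nu^{j\alpha}|>1/\eta$. For small $\eta$ this forces $\varrho_\nu\ge2$, so $Y_\nu\le0\le G(v)$.
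- Every block has $|z_\nu^{j\alpha}|_\infty<\eta$. Consider the member of (4) with mean $x$ and $t_j^2=\sum_\alpha|z_\nu^{j\alpha}|^2$. Its mean squared norm is $\varrho_\nu^2$. The $i$th coordinate of its image under $B$ is Gaussian, with the same mean and variance as (8). Fact B and Lemma 1(1) give $Y_\nu\le G(v)+C_1\eta$, where $C_1=2C_0\max|\sigma_{ij}\omega_{ij}|$.
- The remaining vertices form a fraction at most $kM\eta$, by Lemma 5 applied to each block.

The constants $C_1$, $k$ and $M$ do not depend on $\eta$ or $v$. For small $\eta$ we obtain $\max F'_{v^\uparrow}\le G(v)+\delta^2$. By Lemma 1(2), every $q'\in\mathcal Q_{A'}$ satisfies

$$\langle v,q'^\downarrow\rangle=\langle v^\uparrow,q'\rangle\le\sqrt{G(v)}+\delta .$$

This holds for all unit $v$. By Lemma 3, $q'^\downarrow$ is within $\delta$ of $\mathcal G_{\mathcal N}$.

*Rational entries.* Let $K'=A'A'^T/n'$ and $K''=(1-\delta^2)K'+\delta^2\frac{a^2+b^2}2I$. The matrix $K''$ satisfies the spectral bounds of $\mathcal D$ with a constant margin. The square roots of $K'$ and $K''$ differ by at most $\delta$ in operator norm.

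We output a rational approximation of $(n'K'')^{1/2}$. It can be computed in polynomial time, because $H$ is given by rational equations and the finitely many real coefficients coming from $(A,\mathcal N)$ are needed only to constant precision. The output lies in $\mathcal D$, and its rectified ellipsoid is within Hausdorff distance $O(\delta)$ of $\mathcal Q_{A'}$. ∎

**Proof of Theorem 2.** As shown in the proof of Proposition 1, the empirical loss is Lipschitz on bounded sets, uniformly in the number of samples.

(1) An optimal network has cost $T\le L(0)/\beta\le C/\beta$. Write it as $\sum_lT_l(Au_l)_+w_l^T$ with unit vectors $u_l,w_l$. Round $w_l$ and the leading coordinates of $u_l$ toward zero onto the grid. This changes the output by at most $(\sqrt o+\sqrt r)\delta T$.

Group the neurons by their grid pair. The distribution of the neurons in a group, weighted by $T_l$, defines a population. Step 2 therefore finds $\mathcal N$ with $\operatorname{val}(\mathcal N)\le p+O(\delta)$. For small $\delta$, this implies $\operatorname{gauss}(\mathcal N)\le\Gamma(p)+\varepsilon/2$.

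The minimizer $f$ defining $\operatorname{gauss}(\mathcal N)$ has $P_{\mathcal N}(f)\le L(0)/\beta$. Step 3 tries a budget in $[P_{\mathcal N}(f),P_{\mathcal N}(f)+\delta]$, so it returns objective at most $\operatorname{gauss}(\mathcal N)+(1+\beta)\delta$.

(2) Since $\Gamma(p)>p$, Lemma 4 gives $a<b$. Choose a labeled dataset and $\mathcal N$ with $\operatorname{val}(\mathcal N)\le p+\varepsilon/2$ and $\operatorname{gauss}(\mathcal N)\ge\Gamma(p)-\varepsilon/2$. Apply Theorem 1 with small $\delta$, and give the label $y_i$ to every sample in group $i$. Let $L'$ be the new empirical loss.

In the satisfiable case, some network of cost at most $T(\mathcal N)$ has output within $\delta T(\mathcal N)$ of $f_{\mathcal N}^\uparrow$. Since $L'(f_{\mathcal N}^\uparrow)=L(f_{\mathcal N})$, its objective is at most $p+\varepsilon$.

In the unsatisfiable case, take an optimal network with output $f'$ and cost $T\le C/\beta$. Then $f'^\downarrow$ is within $\delta T$ of $T\mathcal C_{\mathcal N}$. By Jensen's inequality,

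$$L'(f')+\beta T\ge L(f'^\downarrow)+\beta T\ge\operatorname{gauss}(\mathcal N)-O(\delta)\ge\Gamma(p)-\varepsilon.\qquad∎$$

**Proof of Theorem 3.** Normalize $\|y\|=1$, so that $1\le P_A(y)\le P_{\mathcal N}(y)\le\sqrt2/a$. In Step 2, minimize $T(\mathcal N)$ subject to $f_{\mathcal N}=y$. Rounding an optimal network onto the grid and correcting its output by (5) shows that $T(\mathcal N)\le(1+O(\delta))P_A(y)$. By definition, $P_{\mathcal N}(y)\le\rho(\mathcal D)T(\mathcal N)$.

Apply Proposition 1(2) to $\|f-y\|^2$ for each grid budget up to $\sqrt2/a+\delta$. Correct each residual by (5), and return the cheapest network. The first budget above $P_{\mathcal N}(y)$ leaves a residual of norm at most $\sqrt\delta$. Hence the final cost is at most $P_{\mathcal N}(y)+O(\sqrt\delta)$.

For hardness, $\rho(\mathcal D)>1$ implies $a<b$ by Lemma 4. Choose $\mathcal N$ with $T(\mathcal N)=1$ such that $y=f_{\mathcal N}$ has $P_{\mathcal N}(y)\ge\rho(\mathcal D)-\varepsilon/2$. Apply Theorem 1 with labels $y^\uparrow$. In the satisfiable case, (5) gives $P_{A'}(y^\uparrow)\le1+\sqrt2\delta/a$. Otherwise, an interpolant of cost $T$ places $y$ within $\delta T$ of $T\mathcal C_{\mathcal N}$, so

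$$P_{\mathcal N}(y)\le T(1+\sqrt2\delta/a).$$

For small $\delta$, the ratio between the two cases exceeds $\rho(\mathcal D)-\varepsilon$. By (5), this remains true when $y$ is replaced by a nearby rational vector. ∎

### A.3 Proofs for the results in Section 4

**Proof of Theorem 4.** The substitution $(v,m,\sigma)\mapsto(av,m/a,\sigma/a)/\sqrt n$ sets $a=1$ and turns averages into sums. In these units $B$ has Euclidean operator norm at most $\sqrt\lambda$, and

$$\varphi(v,h)=(2vh+v^2)_+\quad(v\ge0),\qquad\varphi(v,h)=(h+v)_+^2-h_+^2\quad(v<0).$$

*The formula.* Let $\rho_0^2=\sup U/E^*$. Apply Lemma 4 to a population of $\mathcal N$. The scaled moments there form a profile, whose value $E^*$ is at most $\max\{G(v),G(-v)\}$. Doing this for both signs and all populations gives

$$\langle v,f_{\mathcal N}\rangle\le\rho_0T(\mathcal N)\max\{G(v),G(-v)\}^{1/2}.$$

The last factor is the support function of $\mathcal C_{\mathcal N}$. Hence $\rho(\kappa)\le\rho_0$.

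Conversely, take a profile with $U>0$. Replace each coordinate by two copies scaled by $1/\sqrt2$, which preserves $U$ and $E^*$. The new profile comes from the matrix $B$ with orthogonal columns $(m,m)/\sqrt{2c_1}$ and $(\sigma,-\sigma)/\sqrt{2c_2}$, with $\bar x=(\sqrt{c_1},0)$ and $Z=\operatorname{diag}(0,c_2)$. A column is taken to be zero if its denominator is zero.

If $v_i>0$ and $\sigma_i>0$, let $h_i$ be the two-valued variable with mean $m_i$ and variance $\sigma_i^2$ for which $|h_i+v_i/2|$ is constant. Then $\mathbb E\varphi(v_i,h_i)=\Phi(v_i,m_i,\sigma_i)$. The maximizer $\xi_i$ in $\varphi(v_i,h_i)$ is an affine function of $h_i$, because $h_i$ takes two values. Set $q_i=\mathbb E(h_i+\xi_i)_+$. For the other $i$, let $\xi_i$ be a maximizer in $\varphi(v_i,m_i)$, and set $q_i=(m_i+\xi_i)_+$.

Let $u=(x,\xi)$, where $x\sim N(\bar x,Z)$ and $\xi_i$ is the same affine function of $(Bx)_i$. Its moments satisfy (2) with this $q$, and $2v^Tq-\mathbb E|u|^2=U$. Dividing $u$ and $q$ by $(\mathbb E|u|^2)^{1/2}$ gives a population with $v^Tq\ge\sqrt U$. The relaxed network consisting of this population, with mass and output weight $1$, has $P_{\mathcal N}(q)\ge\sqrt{U/E^*}$. Thus $\rho(\kappa)=\rho_0$. In particular, $\rho$ is nondecreasing.

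*Upper bound in (6).* Normalize $E^*=1$. Taking $s=t=0$ gives $|v_+|\le1$ and $|(-v)_+|\le1$, so $|v|\le\sqrt2$. Since $\varphi(v,h)\ge2vh_+$, optimizing $E_+(0,t)$ gives $v^T\sigma\le\sqrt{2\pi c_2}$. Therefore

$$v_+^T\sigma\le\tfrac12\big(|v||\sigma|+v^T\sigma\big)\le\sqrt{c_2/2}\,(\sqrt\lambda+\sqrt\pi).$$

Also $\Phi(v,m,\sigma)\le\varphi(v,m)+v_+\sigma$ for scalars. Hence

$$U\le E_+(1,0)+v_+^T\sigma-c_2\le1+(\sqrt\lambda+\sqrt\pi)^2/8 .$$

*Lower bound in (6).* Take $v=(1,-1)$, $m=0$, $c_1=0$, $\sigma=(\lambda/4,\lambda/4)$ and $c_2=\lambda/8$. The explicit formulas give $\varphi(1,-h)+\varphi(-1,h)\le1-2h$ for all $h$. By the symmetry of $g$, it follows that $E^*\le1$. On the other hand, $U\ge\frac12+\frac\lambda4-\frac\lambda8=(\kappa^2+3)/8$.

*Two Gaussian inequalities.* Let $t_0=\sqrt{2/\pi}$. For $e\in\mathbb R$ and $\sigma\ge0$ we claim that

$$\sqrt{e^2+\sigma^2}-\mathbb E|e+t\sigma g|\le(1-t^2)\sigma\quad\text{for }t\in\{0,t_0\},\tag{10}$$

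$$\mathbb E|e+\sigma g|\le t_0\sqrt{2e^2+\sigma^2}.\tag{11}$$

We may assume $\sigma=1$ and $e\ge0$. The case $t=0$ of (10) is clear. For $t=t_0$, equality holds at $e=0$, and the derivative of the left side is

$$\int_0^e\big[(1+z^2)^{-3/2}-\exp(-\pi z^2/4)\big]\,dz .$$

The function $\frac32\log(1+z^2)-\frac\pi4z^2$ is concave in $z^2$ and starts from zero with positive slope. Hence the integrand is first negative and then positive. Its integral over $(0,\infty)$ is zero, so the derivative is nonpositive. This proves (10).

The function $\mathbb E|e+g|$ is even, equals $t_0$ at zero, and has second derivative at most $t_0$. It is therefore at most $t_0(1+e^2/2)$, which proves (11) for $e\le2$. For $e\ge2$, use $\mathbb E|e+g|\le\sqrt{1+e^2}$.

*Upper bound in (7).* Let $\lambda$ be small, and take a profile with $E^*=1\le U$. Put

$$e_i=m_i+v_i/2,\qquad J=\{i:v_i>0,\ |e_i|<2\lambda v_i\}.$$

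On $J$ we have $m_i<0$, and $|v_J|\le2|m_J|/(1-4\lambda)$. For $t\in\{0,t_0\}$,

$$U-E_+(1,t)\le\sum_i\Big[\Phi(v_i,m_i,\sigma_i)-\mathbb E\varphi(v_i,m_i+t\sigma_ig)-(1-t^2)\frac{\sigma_i^2}\lambda\Big].$$

We bound each term.

- If $v_i\le0$, then $\varphi(v_i,h)+h^2$ is convex. Hence $\Phi-\mathbb E\varphi\le t^2\sigma_i^2$, and the term is nonpositive.
- If $v_i>0$, then $\Phi-\mathbb E\varphi=v_i\big(\sqrt{e_i^2+\sigma_i^2}-\mathbb E|e_i+t\sigma_ig|\big)$. For $i\notin J$ this is at most $v_i\sigma_i^2/(2|e_i|)\le\sigma_i^2/(4\lambda)$. The term is nonpositive because $1-t^2>1/4$.
- If $i\in J$, then by (10) the term is at most $(1-t^2)(v_i\sigma_i-\sigma_i^2/\lambda)\le(1-t^2)\lambda v_i^2/4$.

Thus

$$U-E_+(1,t)\le(1-t^2)\lambda|v_J|^2/4.\tag{12}$$

It remains to bound $|v_J|$. Let $\psi=v_+^Tm$. Since $|\varphi(v,h)-v_+^2-2v_+h|\le h^2$, for $s\in[0,1]$ we have

$$E_+(s,0)=|v_+|^2+2s\psi-s^2c_1+O(|m|^2).$$

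By (12), $E_+(s,0)\le1\le U\le E_+(1,0)+O(|m|^2)$. Therefore

$$(1-s^2)c_1\le2(1-s)\psi+O(|m|^2).$$

At $s=0$, the bound $\psi\le|m|\le\sqrt{\lambda c_1}$ gives $c_1=O(\lambda)$ and $|m|^2=O(\lambda^2)$. At $s=1-\sqrt\lambda$, we then get $\psi\ge c_1-O(\lambda^{3/2})$. Since $m$ is negative on $J$, we also have $\psi\le|m_{J^c}|$. Consequently,

$$|m_J|^2=|m|^2-|m_{J^c}|^2\le\lambda c_1-c_1^2+O(\lambda^{5/2})\le\lambda^2/4+O(\lambda^{5/2}).$$

Hence $|v_J|^2\le(1+o(1))\lambda^2$. Now (12) with $t=t_0$ gives $U\le1+(1-2/\pi+o(1))\lambda^3/4$, uniformly over profiles.

*Lower bound in (7).* Let $\alpha=2\lambda/(2+\lambda)$, and take

$$v=(1,\alpha),\quad m=\Big(\frac\alpha2,-\frac\alpha2\Big),\quad\sigma=\Big(0,\frac{\lambda\alpha}2\Big),\quad c_1=\frac{\alpha^2}{2\lambda},\quad c_2=\frac{\lambda\alpha^2}4 .$$

Then $U=U_0+\lambda\alpha^2/4$, where $U_0=1+\alpha-c_1\ge1$. Clearly $E_-\le0$.

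If $1+s\alpha<0$, the first coordinate contributes nothing to $E_+(s,t)$. With $\varrho^2=s^2c_1+t^2c_2$, for small $\lambda$ we get

$$E_+(s,t)\le\alpha^2+2\alpha\sqrt\lambda\,\varrho-\varrho^2\le(1+\lambda)\alpha^2<1 .$$

Otherwise, put $e=(1-s)\alpha/2$ and $\tau=t\sigma_2$. Our choice of $\alpha$ gives $\alpha-\alpha^2/2-2c_1=0$, which cancels the term linear in $1-s$. By (11),

$$E_+(s,t)=U_0+\alpha\,\mathbb E|e+\tau g|-\frac{2e^2+\tau^2}\lambda\le U_0+\frac2\pi\cdot\frac{\lambda\alpha^2}4 .$$

Thus $U/E^*\ge1+(1-2/\pi-o(1))\lambda^3/4$. Taking square roots and using $\lambda\sim2(\kappa-1)$ proves (7). Monotonicity then gives $\rho(\kappa)>1$ for all $\kappa>1$. ∎

**Proof of Proposition 2.** Let $\Theta=(AA^T)^{-1}$, $|z|_\Theta^2=z^T\Theta z=|A^\dagger z|^2$, and $c=(\kappa^2-1)/(\kappa^2+1)$. Wielandt's inequality (Horn and Johnson, 2013) states that $|z^T\Theta z'|\le c|z|_\Theta|z'|_\Theta$ for orthogonal $z,z'$. Applied to $z_+$ and $(-z)_+$, it gives

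$$|z_+|_\Theta\le(1-c^2)^{-1/2}|z|_\Theta=\tfrac12(\kappa+\kappa^{-1})|z|_\Theta .$$

Write the output of an optimal network as $f^+-f^-$, according to the signs of its output weights. Then $u_1=A^\dagger f^+$ and $u_2=A^\dagger f^-$ are feasible, and the triangle inequality gives the claimed ratio.

For tightness, take $\Theta=\begin{bmatrix}1&c\\c&1\end{bmatrix}$ and $y=(1,0)$. The program has value at least $|y|_\Theta=1$. The neuron with preactivation $(1,-c)$ interpolates $y$ at cost $\sqrt{1-c^2}$. ∎

**Proof of Corollary 1.** If $a=b$, Lemma 4 gives $\operatorname{gauss}(\mathcal N)\le\operatorname{val}(\mathcal N)$. The proof of Theorem 2(1) then yields objective $P^*+O(\delta)$. For $a>0$ we also get $\rho(\mathcal D)\le1$, and Theorem 3 applies. If $0<a<b$, the class contains $\mathcal D(a,b,0)$, where Theorems 3 and 4 give hardness within a factor greater than $1$. ∎

**Proof of Theorem 5.** Maximize $\langle\pm v,q\rangle$ over populations, for both signs and each grid value of the leading coordinates. Replacing $v$ by $-v$ if necessary, we obtain a population with $\vartheta=\langle v,q\rangle\ge h_A(v)-\varepsilon/2$. Let $\gamma=\sqrt{G(v)}$ for its Gaussian family. By Proposition 1(1), it suffices to prove $\vartheta\le\gamma+b/4$.

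Taking $t=0$ or $s=0$ in (4) gives $\langle v,m_+\rangle\le\gamma\sqrt{c_1}$ and $\langle v,\sigma\rangle\le\gamma\sqrt{2\pi c_2}$. Since $a=0$, (2) gives $m_+\le q\le m_++\sigma/2$. By (3) and $\langle v_+,\sigma\rangle\le\frac12(\|\sigma\|+\langle v,\sigma\rangle)$,

$$\vartheta\le\langle v,m_+\rangle+\tfrac12\langle v_+,\sigma\rangle\le\gamma\sqrt{c_1}+\gamma'\sqrt{c_2},\qquad\gamma'=\min\Big\{\frac b2,\frac{b+\sqrt{2\pi}\gamma}4\Big\}.$$

We have $\gamma'^2\le b^2/16+b\gamma/2$. For $\gamma\ge3b/8$, this follows from the first entry of the minimum. For $\gamma\le3b/8$, it follows from the second, because $2\sqrt{2\pi}+3\pi/4<8$. Since $c_1+c_2\le1$,

$$\vartheta\le\sqrt{\gamma^2+\gamma'^2}\le\gamma+b/4 .$$

For hardness, work in $\mathcal D(0,b,0)\subseteq\mathcal D(0,b,r)$. Take $A=(b,b)^T$, $v=(1,-1)$, and the population $\bar u=0$, $\Sigma=1$, $q=(b/2,0)$. Then $\langle v,q\rangle=b/4$. Every element of $\mathcal G_{\mathcal N}$ has equal coordinates and is orthogonal to $v$. Apply Theorem 1 and use the vector $v^\uparrow$. ∎

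**Proof of Corollary 2.** Take $A=(1,1)^T$ and $y=(1,-1)$. Use two populations with $\bar u=0$, $\Sigma=1$ and mass $2$. The first has $q=(1/2,0)$ and output weight $1$, and the second has $q=(0,1/2)$ and output weight $-1$. Then $f_{\mathcal N}=y$, so $\operatorname{val}(\mathcal N)=4\beta$.

Every output with finite $P_{\mathcal N}$ has equal coordinates, and hence hinge loss at least $1$. Therefore $\Gamma(4\beta)=1$, and Theorem 2(2) applies. ∎
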